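\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calF}{\mathcal{F}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An Elementary Proof of the Excess Risk Bound for Proximal Learning of Individualized Treatment Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal learning uses proxies of an unmeasured confounder to estimate individualized treatment regimes. Its main guarantee, an excess risk bound of Qi, Miao and Zhang, was proved by repeated use of chaining and of Talagrand's inequality. We give a short, self-contained proof that uses neither. Once the fitted decision function is clipped to $[-1,1]$, a single net and a union bound suffice, because the approximation error already pays for a net whose mesh is the tuning parameter. The bound we obtain is sharper than the original. The original proof takes the doubly robust weights to be nonnegative, and under that convention we recover the theorem in full. For weights of arbitrary sign the same proof gives one more term, and an example shows that the original bound can then fail.
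\end{abstract}

\noindent\textbf{Keywords:} Proximal causal inference, Double robustness, Hinge loss, Clipping

\section{Introduction}\label{sec:intro}

An individualized treatment regime (ITR) chooses a treatment from the covariates of each subject. A common way to learn one is to treat the choice as a weighted classification problem and minimize a penalized hinge loss \citep{zhao2012}. For observational data without hidden confounders, \citet{zhao2019} combined this approach with doubly robust weights and sample splitting. When a confounder is hidden, causal effects may still be identified from its proxies through an outcome bridge function \citep{miao2018} or a treatment bridge function \citep{cui2020}. \citet{qmz}, hereafter QMZ, joined these two lines of work, and \citet{shen2023} later enlarged their class of identifiable regimes.

The main statistical result of QMZ, their Theorem 5.1, bounds the value lost by a cross-fitted doubly robust ITR. Its proof controls three empirical processes, each by an entropy-integral maximal inequality followed by Talagrand's inequality. It also applies Bernstein's inequality twice, and it takes the calibration of the hinge loss and the key identification step from earlier papers. We know of no other proof of the theorem, although general results suggest shorter routes. \citet{foster2023} condition on the fitted nuisance functions, so that their error enters only through a population bias. This leaves a uniform deviation bound to be supplied, ordinarily by chaining and concentration. For a kernel norm one can instead exploit strong convexity, as \citet{wang2026} does for trials with known propensities, but the proof of QMZ assumes neither a Hilbert norm nor a convex class.

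In this paper we replace the empirical process machinery by one net. Let $\rho$ be the tuning parameter and $v$ the covering exponent of the function class. Applied to the hinge loss directly, a net gives an error of order $\{v\log n/(n\rho)\}^{1/2}$, which exceeds the target by a logarithmic factor. Two observations remove the excess. Clipping the fitted function to $[-1,1]$ preserves the ITR and does not increase the loss, and it reduces the range of the loss from $O(\rho^{-1/2})$ to $O(1)$. Moreover, the approximation error is at least a constant multiple of $\rho$, unless the theorem is trivial. We may therefore use a net of mesh $\rho$ at no cost, and a union bound over that net gives $\{v\log(e/\rho)/n\}^{1/2}$.

The ingredients have earlier sources. Clipping is a standard device for support vector machines \citep{chen2004,steinwart2006}, and it is known that their approximation error function cannot decay faster than linearly unless it vanishes \citep[Section 5.4]{steinwart2008}. The calibration inequality goes back to \citet{zhang2004}, and symmetrization followed by one net is classical \citep[Chapter II]{pollard1984}. We take the conditioning step from \citet{foster2023}. The product form of the proximal bias is also known \citep{cui2020,kallus2021,ghassami2021}. What we add is their combination, and in particular the use of the lower bound on the approximation error to choose the mesh.

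There are three contributions. First, we prove the theorem of QMZ from first principles, together with their two identification theorems and the calibration inequality. The only concentration tool is the inequality $\cosh u\le e^{u^2/2}$. Second, our bound is sharper: the last term of the original disappears, and the other estimation errors shrink. Third, we settle the role of negative weights. QMZ set them aside at the start of their proof as involving no loss of generality. We allow them at the price of an explicit term, and we show that some such term is necessary.

Section \ref{sec:id} describes the model and identifies the value function. Section \ref{sec:dr} defines the estimator, Section \ref{sec:theory} states the bound, and Section \ref{sec:disc} discusses its scope. The example and all proofs are in the Supplementary Material.

\section{Optimal ITR With Unmeasured Confounding}\label{sec:id}

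We observe $O=(L,Z,W,A,Y)$. Here $A\in\{-1,1\}$ is the treatment, $Y$ is the outcome, $L$ is a vector of covariates, and $Z$ and $W$ are proxies of an unmeasured confounder $U$. The potential outcomes are $Y(1)$ and $Y(-1)$, and the value of an ITR $d$ is $V(d)=\E\{\sum_a Y(a)\I(d=a)\}$. Throughout, $a$ ranges over $\{-1,1\}$, $\sign(0)=1$, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The variables averaged in the statements of this section are taken to be integrable.

\subsection{Basic Assumptions}

\begin{assumption}[Consistency, positivity, latent exchangeability]\label{as:basic}
We have $Y=Y(A)$ and $\Pr(A=a\mid U,L)>0$ almost surely. Given $(U,L)$, the pair $(Z,A)$ is independent of $(Y(a),W)$.
\end{assumption}

\begin{assumption}[Outcome bridge]\label{as:h}
(a) Some function $h_0$ satisfies
\[
\E\{Y-h_0(W,A,L)\mid Z,A,L\}=0.
\]
(b) For all $a$ and $l$, $\E\{g(U)\mid Z,A=a,L=l\}=0$ implies $g(U)=0$ almost surely.
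\end{assumption}

\begin{assumption}[Treatment bridge]\label{as:q}
(a) Some function $q_0$ satisfies, for each $a$,
\[
\E\{\I(A=a)q_0(Z,a,L)\mid W,L\}=1.
\]
(b) For all $a$ and $l$, $\E\{g(U)\mid W,A=a,L=l\}=0$ implies $g(U)=0$ almost surely.
\end{assumption}

These are Assumptions 1, 2, 5, 6(a), 7, 8(a) and 9 of QMZ. We do not need their remaining causal assumptions.

\subsection{Optimal ITR via Confounding Bridges}

\begin{theorem}\label{thm:id}
Under Assumptions \ref{as:basic} and \ref{as:h},
\begin{equation}\label{eq:idh}
\E\{Y(a)\mid L,Z\}=\E\{h_0(W,a,L)\mid L,Z\}.
\end{equation}
Under Assumptions \ref{as:basic} and \ref{as:q},
\begin{equation}\label{eq:idq}
\E\{Y(a)\mid L,W\}=\E\{Y\I(A=a)q_0(Z,a,L)\mid L,W\}.
\end{equation}
\end{theorem}

The proof, in Section \ref{sec:proofs}, follows the completeness arguments of \citet{miao2018} and \citet{cui2020}. Multiplying by the indicator that the regime chooses $a$, summing over $a$ and taking expectations gives
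\[
V(d_1)=\E\{h_0(W,d_1(L,Z),L)\},\qquad
V(d_2)=\E\{Yq_0(Z,A,L)\I(d_2(L,W)=A)\}.
\]
In each class an optimal ITR chooses the $a$ that maximizes the right side of \eqref{eq:idh} or \eqref{eq:idq}. These statements are Theorems 3.1 and 3.2 of QMZ.

From now on we learn regimes that depend on $L$ alone. With $\tau(L)=\E\{Y(1)-Y(-1)\mid L\}$, the best such regime is $d_3^*=\sign(\tau)$, and
\begin{equation}\label{eq:regret}
V(d_3^*)-V(d)=\E\{|\tau|\,\I(d\ne d_3^*)\}\le \E|\tau|.
\end{equation}
Let $d^*$ be the best regime depending on $(L,U)$, and let $\bG=V(d^*)-V(d_3^*)$.

\section{Doubly Robust Proximal Learning}\label{sec:dr}

Let $\phi(t)=(1-t)_+$. The doubly robust weights, and the loss of a decision function $r=r(L)$, are
\begin{align*}
C_a&=\I(A=a)q_0(Z,a,L)\{Y-h_0(W,a,L)\}+h_0(W,a,L),\\
\ell_r&=\sum_a|C_a|\,\phi\{a\sign(C_a)r\}.
\end{align*}
Put $N=(C_1)_-+(C_{-1})_-$. Separating the positive and negative parts of the weights gives
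\begin{equation}\label{eq:loss}
\ell_r=\sum_a(C_a+N)\,\phi(ar),\qquad C_a+N=(C_a)_++(C_{-a})_-\ge0 .
\end{equation}

Split $n$ independent copies of $O$ into a fixed number $K\ge2$ of folds, as equal in size as possible and chosen independently of the data. Fold $k$ yields estimates $\hat h$ and $\hat q$ of the bridges. Substituting them above defines $\hat C_a$, $\hat N$ and $\hat\ell_r$, whose dependence on $k$ we suppress. Let $P_m$ be the average over the $m\ge n/3$ observations outside fold $k$. Let $P$ be the expectation over a new observation, with all fitted functions held fixed. Given a class $\calR$ of functions of $L$ with norm $\|\cdot\|$, the estimator of QMZ is
\begin{equation}\label{eq:est}
\hat r^{(k)}\in\argmin_{r\in\calR}\big\{P_m\hat\ell_r+\rho\|r\|^2\big\},\qquad
\hat d=\sign\Big(\frac1K\sum_{k=1}^K\hat r^{(k)}\Big).
\end{equation}
As in their paper, minimizers are assumed to exist and suprema to be measurable.

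Let $R_\phi(r)=P\ell_r$, and let $R_\phi^*$ be its infimum over all measurable $r$.\footnote{The display defining $R_\phi$ in QMZ omits the minus sign in the term $a=-1$. Their estimator and their proof both include it.} The approximation error is
\[
\bA(\rho)=\inf_{r\in\calR}\big\{R_\phi(r)+\rho\|r\|^2\big\}-R_\phi^*.
\]

\section{Theoretical Results}\label{sec:theory}

We work under the following form of Assumptions 10--12 of QMZ.

\begin{assumption}\label{as:bounded}
The outcome $Y$ and the functions $h_0,q_0,\hat h,\hat q$ are bounded by a constant.
\end{assumption}

\begin{assumption}\label{as:class}
The class $\calR$ contains $0$, and there are constants $\kappa,A_0,v\ge1$ with the following properties. Every $r\in\calR$ satisfies $\|r\|_\infty\le\kappa\|r\|$. For $t\ge1$, $0<\varepsilon\le1$ and every finitely supported probability measure $Q$, the set $\{r\in\calR:\|r\|\le t\}$ is covered by at most $(A_0t/\varepsilon)^v$ balls of radius $\varepsilon$ in $L^2(Q)$.
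\end{assumption}

\begin{assumption}\label{as:rates}
For some $\alpha,\beta>0$, uniformly in $a$ and $k$,
\[
\|(\hat h-h_0)(W,a,L)\|_{P,2}=O(n^{-\alpha}),\qquad
\|(\hat q-q_0)(Z,a,L)\|_{P,2}=O(n^{-\beta}).
\]
\end{assumption}

QMZ state their covering condition relative to an envelope of $\calR$. A nontrivial linear space has no finite envelope, and their proof applies the condition to a ball of radius $t$ with a constant envelope of order $t$, after comparing the estimator with $r=0$. Assumption \ref{as:class} records this use. Its covering bound holds if their condition holds for the unit ball of a linear class, or for the whole class with a bounded envelope. Taking $v\ge1$ affects only constants.

By Assumption \ref{as:bounded} we may fix $B\ge1$ with $\sum_a|C_a|\le B$ and $\sum_a|\hat C_a|\le B$. The symbol $\lesssim$ hides a factor that depends only on $K$ and the constants in the assumptions, and not on $n$, $\rho$, $v$ or $x$.

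The proof uses three short propositions. The first expresses double robustness.

\begin{proposition}\label{prop:dr}
Under Assumptions \ref{as:basic}, \ref{as:h}, \ref{as:q}(a), \ref{as:bounded} and \ref{as:rates}, $\E(C_a\mid L)=\E\{Y(a)\mid L\}$, and every bounded function $f$ of $L$ satisfies
\[
|P\{(\hat C_a-C_a)f\}|\lesssim\|f\|_\infty\,n^{-(\alpha+\beta)}.
\]
\end{proposition}

The second contains the two observations of the introduction. Write $\bar r=\max\{-1,\min(r,1)\}$ for the clipped version of $r$.

\begin{proposition}\label{prop:clip}
Under the assumptions of Proposition \ref{prop:dr}, every $r$ satisfies $\ell_{\bar r}\le\ell_r$, $\hat\ell_{\bar r}\le\hat\ell_r$ and
\begin{equation}\label{eq:cal}
V(d_3^*)-V(\sign r)\le\E(|\tau|-\tau\bar r)=R_\phi(\bar r)-R_\phi^*.
\end{equation}
If Assumption \ref{as:class} also holds, then
\begin{equation}\label{eq:lower}
\min\{\E|\tau|/2,\ \rho/(4\kappa^2)\}\le\bA(\rho)\le B.
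\end{equation}
\end{proposition}

The third is a union bound over one net.

\begin{proposition}\label{prop:net}
Let $\calF$ be a class of functions bounded in absolute value by $b$. Suppose that, for every finitely supported $Q$, it is covered by at most $H$ balls of radius $\varepsilon\ge0$ in $L^2(Q)$. Then for $y>0$, with probability at least $1-e^{-y}$,
\[
\sup_{f\in\calF}(P-P_m)f\le2\varepsilon+b\sqrt{8(\log H+y)/m}.
\]
\end{proposition}

We measure the effect of negative fitted weights by $\nu=\max_kP(\hat N-N)_+$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:basic}, \ref{as:h}, \ref{as:q}(a) and \ref{as:bounded}--\ref{as:rates} hold, and let $0<\rho\le1$. For every $x>0$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:main}
V(d_3^*)-V(\hat d)\lesssim\bA(\rho)+\sqrt{\frac{v\log(e/\rho)}{n}}
+\sqrt{\frac{\bA(\rho)}{\rho}}\left\{\sqrt{\frac{1+x}{n}}+n^{-(\alpha+\beta)}+\nu\right\}.
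\end{equation}
The term $\nu$ can be omitted in each of the following cases:
\begin{itemize}
\item[(i)] the fitted weights $\hat C_a$ are nonnegative;
\item[(ii)] $\E(C_a+N\mid L)\ge c$ for both $a$ and some constant $c>0$, on which the hidden factor may then depend.
\end{itemize}
\end{theorem}

Adding $\bG$ to both sides and using $\bA(\rho)\le B$ and $\log(e/\rho)\le1/\rho$, we obtain the theorem of QMZ.

\begin{corollary}\label{cor:qmz}
In case (i) or (ii), with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:cor}
V(d^*)-V(\hat d)\lesssim\bG+\bA(\rho)+\sqrt{v+x}\,\rho^{-1/2}n^{-1/2}+\rho^{-1/2}n^{-(\alpha+\beta)}.
\end{equation}
\end{corollary}

For comparison, the right side in their Theorem 5.1 is
\begin{equation}\label{eq:qmz}
\bG+\bA(\rho)+\sqrt v\,\rho^{-1/2}n^{-1/2}
+\max\{1,x\}\,\rho^{-1/2}\big\{n^{-(\alpha+\beta)}+\sqrt v\,n^{-1/2-\min(\alpha,\beta)}\big\}.
\end{equation}
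They compare sequences in $n$ with $x$ fixed, and the last display of their proof has the factor $\max\{1,x\}$ on the third term as well. Since $\sqrt{v+x}\le\sqrt{2v}\max\{1,x\}$, the bound \eqref{eq:cor} implies both versions.

The gain from \eqref{eq:main} can be polynomial. If $\bA(\rho)=O(\rho)$ and $\alpha+\beta\ge1/2$, then in case (i) or (ii) the choice $\rho=n^{-1/2}$ gives the rate $(\log n/n)^{1/2}$. By \eqref{eq:lower}, the expression \eqref{eq:qmz} is at least of order $n^{-1/3}$ whenever $\E|\tau|>0$.

\begin{remark}\label{rmk:sign}
Case (i) is the setting of the original proof. That proof begins by taking the weights to be positive, and it then uses the optimality of $\hat r^{(k)}$ for the loss $\sum_a\hat C_a\phi(ar)$. This loss is the one in \eqref{eq:est} exactly when the fitted weights are nonnegative. Case (ii) allows negative weights. By Proposition \ref{prop:dr} it holds, for example, whenever $\E\{Y(a)\mid L\}\ge c$.

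Either case can be arranged by adding a constant to $Y$, $h_0$ and $\hat h$, which leaves value differences unchanged. The shift does change the estimator and $\bA(\rho)$, so it yields no bound for the unshifted problem. There, \eqref{eq:main} applies with
\[
\nu\le\max_k\sum_aP|\hat C_a-C_a|\lesssim n^{-\min(\alpha,\beta)}.
\]
\end{remark}

Our last result shows that no proof can give \eqref{eq:qmz} for arbitrary signed weights.

\begin{proposition}\label{prop:ex}
There are a distribution, a two-dimensional linear class $\calR$ and bridge estimates that satisfy all the assumptions above and all the causal assumptions of QMZ, with the following property. For $\rho=n^{-1/2}$ and fixed $x$, the expression \eqref{eq:qmz} is $O(n^{-1/6})$, whereas $V(d^*)-V(\hat d)\ge n^{-1/10}/16$ with probability tending to one.
\end{proposition}

\section{Discussions}\label{sec:disc}

Clipping appears only in the analysis, so Theorem \ref{thm:main} concerns the estimator exactly as QMZ define it. The proof uses neither convexity of $\calR$ nor an inner product. The rates in Assumption \ref{as:rates} enter through one deterministic inequality. If they hold only on some event, the conclusion holds after adding the probability of its complement to $e^{-x}$.

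The argument has two limitations. Our constant grows with the number of folds, which is fixed here as in QMZ. Also, a single net is efficient because the covering numbers are polynomial, and chaining may give better rates for larger classes. Finally, Proposition \ref{prop:ex} shows that taking absolute values of doubly robust weights can turn a second-order nuisance error into a first-order one. We have not determined whether the factor multiplying $\nu$ in \eqref{eq:main} is optimal.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

Section \ref{sec:example} proves Proposition \ref{prop:ex}. Section \ref{sec:proofs} proves everything else and does not depend on it.

\section{Example Illustration}\label{sec:example}

Let $U,W,Z$ be constant, and let $A$ be a fair sign independent of $L$. With probability $1/2$ let $L$ be uniform on $[-1,1]$, and otherwise let $L=2$. Put $Y(a)=\I(L\le1,\ a=\sign L)$. The causal assumptions hold with $h_0=Y(a)$ and $q_0=2$. We have $C_a=Y(a)$ and $\bG=R_\phi^*=0$.

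Let $\calR$ consist of the functions $r(l)=\theta l-\gamma$, with $\|r\|^2=\theta^2+\gamma^2$. Assumption \ref{as:class} holds with $v=2$. Set $\delta=n^{-1/10}$, and in every fold take
\[
\hat q=q_0,\qquad\hat h=h_0+(\delta/2)\I(L=2).
\]
Assumptions \ref{as:bounded} and \ref{as:rates} hold with $B=1$, $\alpha=1/10$ and $\beta=1$. On $\{L\le1\}$ we have $\hat C_a=C_a$, and on $\{L=2\}$ we have $\hat C_a=-aA\delta/2$. Hence
\begin{align*}
I(\theta,\gamma)&:=4P\ell_r=\int_0^1\{\phi(\theta l-\gamma)+\phi(\theta l+\gamma)\}\,dl,\\
J(r)&:=4P\hat\ell_r=I(\theta,\gamma)+\delta\{2+(|2\theta-\gamma|-1)_+\}.
\end{align*}
For $\theta\ge2$ and $|\gamma|\le1$, integration gives $I=(1+\gamma^2)/\theta$. Taking $\theta=2\rho^{-1/3}$ and $\gamma=0$ shows that $\bA(\rho)=O(\rho^{1/3})$, so \eqref{eq:qmz} is $O(n^{-1/6})$. In the same range of $(\theta,\gamma)$, with $\omega=2\delta-\delta^2/4$,
\begin{equation}\label{eq:J}
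J(r)=\delta+1/\theta+\theta\{\omega+(\gamma/\theta-\delta/2)^2\}.
\end{equation}
Let $r^\circ$ have $\theta=\omega^{-1/2}$ and $\gamma=\delta\theta/2$. For large $n$ it lies in this range, so $J(r^\circ)=\delta+2\sqrt\omega\to0$. Also $\|r^\circ\|^2=O(1/\delta)$.

Consider the convex set $\Gamma=\{r:\theta>0,\ \gamma>\delta\theta/4\}$. Every $r\in\Gamma$ is negative on $[0,\delta/4]$, so $\sign r$ loses value at least $\delta/16$. For $r\notin\Gamma$ we bound $J$ from below, using that $I$ is even and convex in $\gamma$.
\begin{itemize}
\item If $\theta\le2$, then $J\ge I(\theta,0)\ge I(2,0)=1/2$.
\item If $\theta\ge1/\delta$, then $J\ge\delta(2\theta-\gamma)\ge1$.
\item If $2<\theta<1/\delta$, replacing a negative $\gamma$ by $0$ does not increase $J$. We may thus assume $0\le\gamma/\theta\le\delta/4$, and \eqref{eq:J} gives $J\ge\delta+2\sqrt{\omega+\delta^2/16}$.
\end{itemize}
Hence, for large $n$, the difference $J(r)-J(r^\circ)$ is at least a constant multiple of $\delta^{3/2}=n^{-3/20}$ outside $\Gamma$.

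Comparison with $r=0$ in \eqref{eq:est} places every $\hat r^{(k)}$ in the ball $\|r\|\le n^{1/4}$, which also contains $r^\circ$. Apply Proposition \ref{prop:net} to the functions $\pm\hat\ell_r$ on this ball, with $b=O(n^{1/4})$, $\varepsilon=1/n$ and $y=\log n$. By \eqref{eq:est}, with probability tending to one, all $k$ satisfy
\[
J(\hat r^{(k)})-J(r^\circ)\le O\big(n^{-1/4}\sqrt{\log n}+\rho/\delta\big)=o(n^{-3/20}).
\]
On that event every $\hat r^{(k)}$ lies in $\Gamma$, and so does their average. This proves Proposition \ref{prop:ex}. \qed

\section{Technical Proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Let $g=\E\{Y(a)-h_0(W,a,L)\mid U,L\}$. By Assumption \ref{as:basic}, conditioning also on $(Z,A)$ does not change $g$. Assumption \ref{as:h}(a) therefore gives $\E(g\mid Z,A=a,L)=0$, and Assumption \ref{as:h}(b) with positivity gives $g=0$. Averaging given $(L,Z)$ yields \eqref{eq:idh}.

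Next let $\xi=\I(A=a)q_0(Z,a,L)$ and
\[
g=\frac{\E(\xi\mid U,L)-1}{\Pr(A=a\mid U,L)}.
\]
By Assumption \ref{as:basic}, conditioning also on $(Y(a),W)$ changes neither the numerator nor the denominator. Thus $\E\{\I(A=a)g\mid W,L\}=\E(\xi-1\mid W,L)=0$, and Assumption \ref{as:q}(b) with positivity gives $g=0$. Hence $\E\{\xi\mid U,L,W,Y(a)\}=1$. Since $\xi Y=\xi Y(a)$, this yields \eqref{eq:idq}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dr}]
The first summand of $C_a$ has mean zero given $(Z,A,L)$, so \eqref{eq:idh} gives the first claim. With every bridge evaluated at $a$,
\begin{align*}
\hat C_a-C_a={}&\I(A=a)(\hat q-q_0)(Y-h_0)+\{1-\I(A=a)q_0\}(\hat h-h_0)\\
&-\I(A=a)(\hat q-q_0)(\hat h-h_0).
\end{align*}
The first term has mean zero given $(Z,A,L)$, and the second has mean zero given $(W,L)$. Multiply by $f$ and apply the Cauchy--Schwarz inequality to the third.
\end{proof}

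\begin{proof}[Proof of Proposition \ref{prop:clip}]
Since $\phi(\pm\bar r)\le\phi(\pm r)$, clipping increases neither loss. On $[-1,1]$ the hinge is affine, so \eqref{eq:loss} and Proposition \ref{prop:dr} give
\[
R_\phi(\bar r)=\E(|C_1|+|C_{-1}|)-\E(\tau\bar r).
\]
This is smallest at $\bar r=\sign\tau$, which proves the equality in \eqref{eq:cal}. The variable $|\tau|-\tau\bar r$ is nonnegative, and it is at least $|\tau|$ where $\sign r\ne\sign\tau$. The inequality in \eqref{eq:cal} now follows from \eqref{eq:regret}.

If $\|r\|\le1/(2\kappa)$, then $|r|\le1/2$ and \eqref{eq:cal} gives $R_\phi(r)-R_\phi^*\ge\E|\tau|/2$. Otherwise $\rho\|r\|^2\ge\rho/(4\kappa^2)$. This is the lower bound in \eqref{eq:lower}. Taking $r=0$ gives $\bA(\rho)\le\E|\tau|\le B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:net}]
Let $S$ be the supremum and let $\lambda>0$. Take independent copies $O_i'$ of the observations and independent fair signs $\sigma_i$. Jensen's inequality and the symmetry of $O_i$ and $O_i'$ give the first inequality below, and $e^{u+u'}\le(e^{2u}+e^{2u'})/2$ gives the second:
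\[
\E e^{\lambda S}\le\E\exp\Big[\frac\lambda m\sup_f\sum_i\sigma_i\{f(O_i')-f(O_i)\}\Big]
\le\E\exp\Big[\frac{2\lambda}m\sup_f\sum_i\sigma_if(O_i)\Big].
\]
Given the $O_i$, cover $\calF$ in $L^2(P_m)$ and truncate the centers to $[-b,b]$. Replacing $f$ by its center changes $m^{-1}\sum_i\sigma_if(O_i)$ by at most $\varepsilon$. Bound the maximum of the exponentials over the centers by their sum, and use $\cosh u\le e^{u^2/2}$. This gives
\[
\E e^{\lambda S}\le H\exp(2\lambda\varepsilon+2\lambda^2b^2/m).
\]
Markov's inequality with $\lambda=mu/(4b^2)$ yields $\Pr(S>2\varepsilon+u)\le He^{-mu^2/(8b^2)}$ for $u>0$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\bA=\bA(\rho)$. If $\E|\tau|\le2\bA$, then \eqref{eq:regret} proves the theorem. Otherwise \eqref{eq:lower} gives $\rho\le4\kappa^2\bA$, so $M:=2\kappa\sqrt{\bA/\rho}\ge1$. Choose a nonrandom $r_0\in\calR$ with
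\[
R_\phi(r_0)-R_\phi^*+\rho\|r_0\|^2\le2\bA .
\]
Then $\|r_0\|_\infty\le M$.

Fix $k$ and condition on fold $k$. Let $s$ be the clipped version of $\hat r^{(k)}$. Clipping does not increase the loss, so \eqref{eq:est} gives $P_m\hat\ell_s\le P_m\hat\ell_{r_0}+\rho\|r_0\|^2$. Together with \eqref{eq:cal}, this yields
\begin{equation}\label{eq:basic}
V(d_3^*)-V(\sign\hat r^{(k)})\le P\ell_s-R_\phi^*
\le2\bA+(P-P_m)\hat\ell_s+(P_m-P)\hat\ell_{r_0}+D,
\end{equation}
where $D=P(\hat\ell_{r_0}-\ell_{r_0})-P(\hat\ell_s-\ell_s)$.

\medskip\noindent\textbf{Step 1: sampling error.}
Comparison with $r=0$ in \eqref{eq:est} gives $\rho\|\hat r^{(k)}\|^2\le B$. Hence $\hat\ell_s$ belongs to
\[
\calF=\{\hat\ell_{\bar r}:r\in\calR,\ \|r\|\le\sqrt{B/\rho}\}.
\]
These functions are bounded by $2B$, and $|\hat\ell_{\bar r}-\hat\ell_{\bar r'}|\le B|r-r'|$. By Assumption \ref{as:class} with $\varepsilon=\rho$, the class $\calF$ is covered by at most $(A_0\sqrt B\rho^{-3/2})^v$ balls of radius $B\rho$. Apply Proposition \ref{prop:net} with $y=x+\log(2K)$ to $\calF$, and to the single function $-\hat\ell_{r_0}$, which is bounded by $2BM$. With probability at least $1-e^{-x}/K$,
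\[
(P-P_m)\hat\ell_s+(P_m-P)\hat\ell_{r_0}\lesssim\rho+\sqrt{\frac{v\log(e/\rho)}n}+M\sqrt{\frac{1+x}n}.
\]
The first term on the right is at most $4\kappa^2\bA$.

\medskip\noindent\textbf{Step 2: bias.}
Use \eqref{eq:loss}, the identity $\phi(t)+\phi(-t)=2+(|t|-1)_+$ and $|s|\le1$ to write
\[
D=\sum_aP\big[(\hat C_a-C_a)\{\phi(ar_0)-\phi(as)\}\big]+P\big[(\hat N-N)(|r_0|-1)_+\big].
\]
Since $|r_0-s|\le2M$, Proposition \ref{prop:dr} bounds the sum by a constant times $Mn^{-(\alpha+\beta)}$. The last term is at most $M\nu$, which is zero in case (i). In case (ii) the last term is at most $2B\bA/c$, because $\hat N\le B$ and \eqref{eq:loss} gives
\[
c\,P(|r_0|-1)_+\le R_\phi(r_0)-R_\phi(\bar r_0)\le2\bA.
\]

\medskip\noindent\textbf{Step 3: aggregation.}
With probability at least $1-e^{-x}$, Steps 1 and 2 bound \eqref{eq:basic} by a constant times the right side of \eqref{eq:main} for all $k$ at once. Wherever the average of the $\hat r^{(k)}$ has the wrong sign, at least one $\hat r^{(k)}$ has the wrong sign. By \eqref{eq:regret},
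\[
V(d_3^*)-V(\hat d)\le\sum_{k=1}^K\big\{V(d_3^*)-V(\sign\hat r^{(k)})\big\},
\]
and \eqref{eq:main} follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Chen et~al.(2004)]{chen2004}
D.-R. Chen, Q. Wu, Y. Ying and D.-X. Zhou. Support vector machine soft margin classifiers: error analysis. \emph{Journal of Machine Learning Research}, 5:1143--1175, 2004.

\bibitem[Cui et~al.(2020)]{cui2020}
Y. Cui, H. Pu, X. Shi, W. Miao and E. Tchetgen Tchetgen. Semiparametric proximal causal inference. arXiv:2011.08411, 2020.

\bibitem[Foster and Syrgkanis(2023)]{foster2023}
D. J. Foster and V. Syrgkanis. Orthogonal statistical learning. \emph{Annals of Statistics}, 51:879--908, 2023. arXiv:1901.09036.

\bibitem[Ghassami et~al.(2021)]{ghassami2021}
A. Ghassami, A. Ying, I. Shpitser and E. Tchetgen Tchetgen. Minimax kernel machine learning for a class of doubly robust functionals with application to proximal causal inference. arXiv:2104.02929, 2021.

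\bibitem[Kallus et~al.(2021)]{kallus2021}
N. Kallus, X. Mao and M. Uehara. Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029, 2021.

\bibitem[Miao et~al.(2018)]{miao2018}
W. Miao, Z. Geng and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. \emph{Biometrika}, 105:987--993, 2018.

\bibitem[Pollard(1984)]{pollard1984}
D. Pollard. \emph{Convergence of Stochastic Processes}. Springer, 1984.

\bibitem[Qi et~al.(2021)]{qmz}
Z. Qi, R. Miao and X. Zhang. Proximal learning for individualized treatment regimes under unmeasured confounding. arXiv:2105.01187, 2021.

\bibitem[Shen and Cui(2023)]{shen2023}
T. Shen and Y. Cui. Optimal treatment regimes for proximal causal learning. \emph{Advances in Neural Information Processing Systems}, 36, 2023. arXiv:2212.09494.

\bibitem[Steinwart and Christmann(2008)]{steinwart2008}
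I. Steinwart and A. Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem[Steinwart et~al.(2006)]{steinwart2006}
I. Steinwart, D. Hush and C. Scovel. An oracle inequality for clipped regularized risk minimizers. \emph{Advances in Neural Information Processing Systems}, 19, 2006.

\bibitem[Wang(2026)]{wang2026}
Z. Wang. A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204, 2026.

\bibitem[Zhang(2004)]{zhang2004}
T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. \emph{Annals of Statistics}, 32:56--85, 2004.

\bibitem[Zhao et~al.(2012)]{zhao2012}
Y.-Q. Zhao, D. Zeng, A. J. Rush and M. R. Kosorok. Estimating individualized treatment rules using outcome weighted learning. \emph{Journal of the American Statistical Association}, 107:1106--1118, 2012.

\bibitem[Zhao et~al.(2019)]{zhao2019}
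Y.-Q. Zhao, E. B. Laber, Y. Ning, S. Saha and B. E. Sands. Efficient augmentation and relaxation learning for individualized treatment rules using observational data. \emph{Journal of Machine Learning Research}, 20, 2019. arXiv:1901.00663.

\end{thebibliography}

\end{document}
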